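# Local DAGs with Approximation Guarantees under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yuan and Zhang approximate influence in the linear threshold model by local directed acyclic graphs (DAGs), built on nodes whose influence on a root is at least $\theta$. They ask for constructions with guarantees. We show that $O(\theta^{-1}\varepsilon^{-4}\log^2 n\log^2(e/\theta))$ random reverse paths estimate the influence of all sets of such nodes simultaneously, with relative error $\varepsilon$, however large the sets are. The independent cascade model can require $\Omega(n)$ samples even for $\theta=1/4$. It follows that, for fixed $\varepsilon$, the influence spread of all seed sets in any linear threshold network can be represented by a number of weighted paths within a polylogarithmic factor of the optimum for that network. If nodes may be repeated, we also obtain a local DAG that is, up to a factor $1-\varepsilon$, as good as every feasible local DAG on every seed set. If they may not, the task is the MAX-LDAG problem. We prove that it is NP-hard to approximate within $n^{1-\delta}$ for every fixed $\theta\in(0,1/2)$ and $\delta\in(0,1)$. For every fixed $\theta>0$, however, it has a polynomial-time approximation scheme once the output threshold is relaxed to $(1-\varepsilon)\theta$.**

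***Keywords*—influence estimation; linear threshold model; local DAGs; sparsification**

## I. Introduction

The linear threshold (LT) model and the independent cascade (IC) model of Kempe, Kleinberg and Tardos [2] describe how influence spreads from a seed set through a network. Chen, Yuan and Zhang [1] proved that exact LT influence is #P-hard in general but takes linear time on a DAG. Their LDAG algorithm therefore replaces the network around each root $v$ by a small DAG, keeping only nodes whose influence on $v$ is at least $\theta$. They showed that choosing the best such DAG, the MAX-LDAG problem, is NP-hard, and they left constructions with approximation guarantees open.

The underlying question is whether one small acyclic structure can be accurate for all seed sets. The structure is chosen by looking at single nodes, but it is queried on exponentially many sets. We show that in the LT model this gap costs only polylogarithmic factors.

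First, we study estimation from random reverse paths (Section III). About $1/\theta$ paths are needed to notice a single node of influence $\theta$. Theorem 1 shows that a polylogarithmic factor more suffices for *all sets* of nodes of influence at least $\theta$. The usual union bound pays an additional factor equal to the size of the seed sets, and in the IC model a factor of order $n$ is unavoidable. Our proof places each seed set between a small core and a closure determined by that core, and shows that the two have almost the same influence. Theorem 2 then represents the influence spread of all seed sets, with no threshold, by nearly the fewest weighted sets possible for the given network.

Next, we construct DAGs (Section IV). Suppose that a node may have several copies. Then sampling gives a local DAG that retains a $1-\varepsilon$ fraction of the influence of every set of nodes above the threshold (Theorem 3). For a parameter $c$, it also gives one DAG of size $\tilde O(n^{1+1/c})$ that approximates the spread of every seed set within a factor of about $c$ (Theorem 4). Without copies, we obtain the following results for MAX-LDAG.

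- For every fixed $\theta\in(0,1/2)$, it is NP-hard to approximate within $n^{1-\delta}$ (Theorem 5). For $\theta>1/2$, the greedy construction of [1] is optimal.
- If $\theta$ may be as small as $n^{-\delta}$, the factor $n^{1-\delta}$ remains hard even when the output may ignore the threshold. This assumes that directed feedback arc set has no constant-factor approximation (Theorem 6).
- For every fixed $\theta$ and $\varepsilon$, a DAG with threshold $(1-\varepsilon)\theta$ and a $1-\varepsilon$ fraction of the optimal value can be found in deterministic polynomial time (Theorem 7).

Our results are theoretical, and we report no experiments.

### A. Related work

Reverse sampling is due to Borgs et al. [3], and Tang, Xiao and Shi [4] developed it for the LT model. A union bound shows that $O(k\log n/(\varepsilon^2\theta))$ samples estimate all $k$-sets of nodes of influence at least $\theta$. Theorem 1 replaces $k$ by a polylogarithmic factor, at the price of a worse dependence on $\varepsilon$. Recent algorithms select seeds in almost linear time [5], [6]. Their aim is one good seed set, whereas ours is accuracy on all sets. Liu and Tao [7] study seed selection when the network is itself a DAG. We know of no earlier approximation guarantee for MAX-LDAG.

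Every coverage function can be approximated using polynomially many weighted sets [8], and hypergraph sparsification gives $O(n\log n/\varepsilon^2)$ sets [9]. Their total size can be quadratic in $n$. Sensitivity sampling [10] bounds the number of sets in terms of the total sensitivity and a dimension. Theorem 2 uses that sampling rule and shows that, for the LT model, the dimension can be dropped.

We use several known ideas. The last-exit decomposition is standard in the potential theory of Markov chains (see [11]), as is the formula for loop-erased walks [12]. Describing a large set by a small subset and a container comes from [13], [14]. The rounding of several objectives in a dynamic program follows [15].

## II. Linear threshold model and reverse paths

Let $G=(V,E,w)$ have $n\ge2$ nodes and nonnegative rational weights with $\sum_u w(u,v)\le1$ for every $v$. Each node draws a uniform threshold in $[0,1]$ and becomes active when the weight of its active in-neighbors reaches that threshold. Write $ap(v,S)$ for the probability that the seed set $S$ activates $v$. Put $\mathit{Inf}_G(u,v)=ap(v,\{u\})$ and $\sigma_L(S)=\sum_v ap(v,S)$.

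Let $P(x,y)=w(y,x)$. The *reverse walk* steps from $x$ to $y$ with probability $P(x,y)$, and dies with the remaining probability. Its *reverse path* is the sequence of nodes that it visits before it dies or first repeats a node. The live-edge description of the model gives the following fact.

*Proposition 1 (Claim 2.6 of [2]):* $ap(v,S)$ is the probability that the reverse path from $v$ meets $S$.

Fix a distribution $\rho$ on $V$, and let $\Gamma$ be the reverse path from a root drawn from $\rho$. Define
$$F(S)=\Pr[\Gamma\cap S\ne\emptyset],\qquad F(x)=F(\{x\}).$$
If $\rho$ is concentrated on $v$, then $F(S)=ap(v,S)$. If $\rho$ is uniform, then $F(S)=\sigma_L(S)/n$. The *coverage* of $S$ by a weighted family of sets or paths is the total weight of the members that meet $S$. Throughout, $\varepsilon,\delta\in(0,1)$ and $\theta\in(0,1]$.

## III. Influence estimation in the LT model

### A. Cores and closures

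Fix $\eta\in(0,1/4]$. The *closure* of $T\subseteq V$ is
$$cl(T)=\{x: ap(x,T)\ge1-\eta\}.$$
We first show that seeding the closure adds little influence. The difficulty is that a path reaching $cl(T)$ may be blocked from $T$ by its own past.

*Lemma 1:* Let $f(x)=1-ap(x,T)$ and $\lambda>0$. The reverse walk from $x$, stopped at $T$, visits a node with $f>\lambda$ with probability at most $f(x)/\lambda$.

**Proof.** Deleting the first node of a simple path leaves a simple path. Hence $ap(x,T)\le\sum_yP(x,y)\,ap(y,T)$ for $x\notin T$. Set $f=1$ after death. Then $f$ along the stopped walk is a nonnegative supermartingale, and the maximal inequality applies. □

*Lemma 2:* Suppose $F(T)>0$, and let $B=\{x:ap(x,T)\ge1/2\}$. Then $F(B)\le2F(T)\ln(e/F(T))$.

**Proof.** Let $\mathcal P$ be the set of simple paths $\gamma=(z_0,\dots,z_\ell)$ that meet $T$ exactly in their last node. Give $\gamma$ the weight $w(\gamma)=\rho(z_0)\prod_{i<\ell}P(z_i,z_{i+1})$, and ignore paths of weight zero. These weights sum to $F(T)$.

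For $i<\ell$, let $r_i$ be the probability that the walk from $z_i$ returns to $z_i$ without visiting $T\cup\{z_0,\dots,z_{i-1}\}$. Put $R(\gamma)=\sum_{i<\ell}r_i$. The walk from $\rho$, stopped at $T$, has chronological loop erasure $\gamma$ with probability $w(\gamma)\prod_{i<\ell}(1-r_i)^{-1}$. This follows by cutting the walk at its last visits to $z_0,z_1,\dots$. Hence $\sum_\gamma w(\gamma)e^{R(\gamma)}\le1$, and Jensen's inequality gives
$$\sum_\gamma w(\gamma)R(\gamma)\le F(T)\ln(1/F(T)).\tag{III.1}$$

Now consider pairs $(\alpha,\beta)$ of simple paths. The path $\alpha$ starts at the root and meets $B$ exactly in its last node $x$. The path $\beta$ starts at $x$ and meets $T$ exactly in its last node. Weight a pair by the probability of its root times the probabilities of all its steps. By the definition of $B$, the pairs have total weight at least $F(B)/2$.

Let $z$ be the first node of $\alpha$ that lies on $\beta$. Since $T\subseteq B$, following $\alpha$ to $z$ and then following $\beta$ gives a path $\gamma\in\mathcal P$. There are two cases.

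If $z=x$, the pair has weight $w(\gamma)$. It is determined by $\gamma$, because $x$ is the first node of $\gamma$ in $B$.

Otherwise $z\notin B$, so $z=z_i$ with $i<\ell$. The unused steps, from $z$ to $x$ along $\alpha$ and back along $\beta$, form a closed walk. This walk returns to $z$ only at its end, and it avoids $T\cup\{z_0,\dots,z_{i-1}\}$. Its first node in $B$ is $x$, so $\gamma$, $i$ and the closed walk determine the pair. For given $\gamma$ and $i$, these pairs therefore weigh at most $w(\gamma)r_i$.

Thus $F(B)/2\le\sum_\gamma w(\gamma)(1+R(\gamma))$, and (III.1) completes the proof. □

*Lemma 3:* If $F(T)>0$, then $F(cl(T))\le F(T)\big(1+4\sqrt\eta\,\ln(e/F(T))\big)$.

**Proof.** Let $B'=\{x:f(x)\le\sqrt\eta\}$, so that $cl(T)\subseteq B'\subseteq B$. Suppose that $\Gamma$ meets $cl(T)$ but misses $T$. Let $z$ be its first node in $B'$ and $x$ its first node in $cl(T)$. The path ends in one of two ways.

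In the first, the walk dies, or it repeats $z$ or a node after $z$. Then the walk restarted at $z$ has a reverse path that misses $T$. By the strong Markov property, this has probability at most $\sqrt\eta\,F(B')$.

In the second, the walk repeats a node that precedes $z$. That node has $f>\sqrt\eta$, and the walk visits it after $x$ without meeting $T$. By the strong Markov property at $x$ and Lemma 1, this has probability at most $\sqrt\eta\,F(cl(T))$.

Therefore $F(cl(T))-F(T)\le2\sqrt\eta\,F(B)$. Apply Lemma 2. □

Next we show that every seed set lies in the closure of a subset whose individual influences have a small sum.

*Lemma 4:* Let $k=\lceil\log_2 4n\rceil$. Every $S\subseteq V$ has a subset $T$ such that $S\subseteq cl(T)$ and $\sum_{x\in T}F(x)\le4kF(S)/\eta$.

**Proof.** For $a\in[0,1]^S$, let the random set $R$ contain each $x\in S$ independently with probability $a_x$. Let $e_x(a)$ be the probability that an independent reverse path from $x$ misses $R\setminus\{x\}$. The map
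$$a_x\mapsto\min\{1,\max\{0,a_x+e_x(a)-\eta/2\}\}$$
is continuous, so it has a fixed point by Brouwer's theorem. At this point, $a_x>0$ implies $e_x\ge\eta/2$, and $a_x<1$ implies $e_x\le\eta/2$.

Once $\Gamma$ reaches $x$, its remainder is an initial part of the reverse path of the walk restarted at $x$. Hence, with probability at least $a_xF(x)e_x$, the node $x$ is the last node of $R$ on $\Gamma$. These events are disjoint, and each implies that $\Gamma$ meets $S$. Thus $\sum_xa_xF(x)e_x\le F(S)$, which gives
$$\mathbb E\sum_{x\in R}F(x)\le2F(S)/\eta.$$
Also, for each $x\in S$,
$$\mathbb E[1-ap(x,R)]=(1-a_x)e_x\le\eta/2.$$
So $x\notin cl(R)$ with probability at most $1/2$.

Let $T$ be the union of $k$ independent copies of $R$. The first required property fails with probability at most $n2^{-k}\le1/4$. The second fails with probability at most $1/2$, by Markov's inequality. Some outcome therefore has both. □

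### B. Estimating all seed sets

For a sufficiently large absolute constant $c_0$, put
$$N(\theta,\varepsilon)=\left\lceil\frac{c_0\ln^2n\,\ln^2(e/\theta)}{\varepsilon^4\theta}\right\rceil.$$
For a set $\mathcal E$ of paths, let $F_{\mathcal E}(S)$ be the probability that $\Gamma$ belongs to $\mathcal E$ and meets $S$. The main case of the next theorem is the one where $\mathcal E$ contains all paths, so that $F_{\mathcal E}=F$.

*Theorem 1:* Fix $\mathcal E$, and let $U\subseteq\{x:F(x)\ge\theta\}$. Draw $N=N(\theta,\varepsilon)$ independent copies of $\Gamma$. Let $\hat F_{\mathcal E}(S)$ be the fraction that belong to $\mathcal E$ and meet $S$. With probability at least $1-n^{-3}$,
$$|\hat F_{\mathcal E}(S)-F_{\mathcal E}(S)|\le\varepsilon F(S)\qquad\text{for all }S\subseteq U.$$

**Proof.** Take $\eta=(\varepsilon/(16\ln(e/\theta)))^2$. Every nonempty $T\subseteq U$ has $F(T)\ge\theta$, so Lemma 3 gives
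$$F(cl(T))\le(1+\varepsilon/4)F(T).\tag{III.2}$$
Call a nonempty $T\subseteq U$ a *core* if $F(T)\ge\theta\eta|T|/(8k)$.

Given a nonempty $S\subseteq U$, choose $T$ by Lemma 4. It is nonempty, since $cl(\emptyset)=\emptyset$. By (III.2), $F(S)\le2F(T)$, and hence $\theta|T|\le8kF(T)/\eta$. So there is a core with $T\subseteq S\subseteq cl(T)$.

For a core $T$ and $A\in\{T,cl(T)\}$, we have $F_{\mathcal E}(A)\le F(cl(T))$. The Chernoff bound gives
$$\Pr\Big[|\hat F_{\mathcal E}(A)-F_{\mathcal E}(A)|>\tfrac\varepsilon4F(cl(T))\Big]\le2e^{-\varepsilon^2NF(T)/48}\le2n^{-7|T|},$$
where the last step uses the definition of a core and the choice of $c_0$. There are at most $n^j$ cores of size $j$. The total failure probability is thus at most $4\sum_{j\ge1}n^{-6j}\le n^{-3}$.

Outside this event, the estimates for $T$ and $cl(T)$ have error at most $\varepsilon F(T)/2$. Moreover,
$$F_{\mathcal E}(cl(T))-F_{\mathcal E}(T)\le F(cl(T))-F(T)\le\varepsilon F(T)/4.$$
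Both $F_{\mathcal E}$ and $\hat F_{\mathcal E}$ are monotone. The error at $S$ is therefore at most $3\varepsilon F(T)/4\le\varepsilon F(S)$. □

The algorithm never computes cores or closures. They appear only in the analysis. The next example shows that the theorem depends on the model.

*Proposition 2:* There is an IC network with a root $v$ and a set $U$ of $n-2$ nodes, each of influence at least $1/4$ on $v$, with the following property. Any weighted family whose coverage is within $1\pm0.1$ of $ap(v,S)$ for all $S\subseteq U$ has more than $|U|/4$ members.

**Proof.** Each node of $U$ activates a hub with probability $1$, and activates $v$ with probability $1/|U|$. The hub activates $v$ with probability $1/4$. Then $ap(v,U)\ge1-3/(4e)>0.72$, while $ap(v,S)\le1/4+|S|/|U|$.

Given a family with at most $|U|/4$ members, form $S$ by choosing one node of $U$ from every member that contains one. Then $S$ and $U$ have the same coverage. But $ap(v,S)\le1/2$, and $1.1\cdot0.5<0.9\cdot0.72$. □

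### C. Using nearly the fewest paths

For a nonempty $U\subseteq\{x:F(x)\ge\theta\}$, define
$$\kappa=\mathbb E\max_{x\in\Gamma\cap U}\frac1{F(x)},$$
where an empty maximum is $0$. Then $1\le\kappa\le\min\{|U|,1/\theta\}$. This quantity determines how many sets are needed.

*Theorem 2:* (a) Given $U$, $\theta$ and $\varepsilon$, a randomized algorithm running in time polynomial in the input length, $1/\theta$ and $1/\varepsilon$ finds
$$O\big(\kappa\,\varepsilon^{-4}\log^2n\,\log^6(e/\theta)\big)$$
weighted paths whose coverage is within $1\pm\varepsilon$ of $F(S)$ for all $S\subseteq U$. It succeeds with probability $1-O(n^{-2})$.

(b) Every nonnegatively weighted family of sets whose coverage is within a factor $2$ of $F(S)$ for all $S\subseteq U$ has at least $\kappa/(8\log_2(2/\theta))$ members.

**Proof.** (a) From $O(\log n/\theta)$ paths, estimate each $F(x)$, $x\in U$, within $1\pm1/4$. Round $0.8$ times the estimate down to a power of two, and call the result $g(x)$. With probability $1-O(n^{-2})$, we have $F(x)/4<g(x)\le F(x)$ for all $x\in U$. The number $J$ of distinct values of $g$ is then at most $n$, and is $O(\log(e/\theta))$.

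For each value $s$, let $U_s=\{x\in U:g(x)\ge s\}$. Let $\mathcal E_s$ consist of the paths on which the minimum of $g$ over nodes of $U$ is $s$. For $S\subseteq U$,
$$F(S)=\sum_sF_{\mathcal E_s}(S\cap U_s).$$
Draw $N(s,\varepsilon/J)$ fresh paths, keep those in $\mathcal E_s$, and give each the weight $1/N(s,\varepsilon/J)$. By Theorem 1, every term of the sum is estimated with error at most $\varepsilon F(S)/J$, for all $S$.

We have $N(s,\varepsilon/J)\le\Lambda/s$ with $\Lambda=O(\varepsilon^{-4}\log^2n\log^6(e/\theta))$. The expected number of paths kept is at most $\Lambda\sum_s\Pr[\Gamma\in\mathcal E_s]/s\le4\Lambda\kappa$. Since $\kappa\ge1$, the Chernoff bound shows that it exceeds $8\Lambda\kappa$ with probability $O(n^{-2})$.

(b) Let $V_j=\{x\in U:2^{-j-1}<F(x)\le2^{-j}\}$. At most $\log_2(2/\theta)$ of these sets are nonempty, and $\kappa\le\sum_j2^{j+1}F(V_j)$. So some $j$ has $2^{j+1}F(V_j)\ge\kappa/\log_2(2/\theta)$.

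A member containing a node $x\in V_j$ has weight at most $2F(x)\le2^{1-j}$. The members that meet $V_j$ have total weight at least $F(V_j)/2$. There are thus at least $2^jF(V_j)/4$ of them. □

For the influence spread, take $\rho$ uniform, $U=V$ and $\theta=1/n$. Since every seed activates itself, Theorem 2 then covers all seed sets in every LT network.

## IV. Local DAG construction

*Definition 1 (MAX-LDAG [1]):* The input is $G$, a root $v$ and a threshold $\theta$. An acyclic subgraph $D$ containing $v$ is *feasible* if $\mathit{Inf}_D(u,v)\ge\theta$ for all its nodes $u$. Its *value* is the sum of these influences. The goal is a feasible subgraph of maximum value.

### A. DAGs with repeated nodes

A weighted family of paths of total weight $W$ defines a *path DAG*. Create a new root, and turn each path into a chain of fresh copies of its nodes. Direct the chain toward the root with edges of weight $1$. Join its first copy to the root with the weight of the path divided by $W$. To seed a node, seed all its copies.

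The activation probability of the new root is then the coverage divided by $W$. The linear-time DAG algorithm of [1] computes it. A path DAG is in general not a subgraph of $G$.

**Algorithm 1** SAMPLE-LDAG$(G,v,\theta,\varepsilon)$

1. Draw $N=N(\theta/4,\varepsilon)$ reverse paths from $v$, each of weight $1/N$.
2. Delete from all paths every node that occurs in fewer than $\theta N/2$ of them.
3. Return the resulting path DAG $D$.

*Theorem 3:* Let $X_\theta=\{u:\mathit{Inf}_G(u,v)\ge\theta\}$, and let $ap_D(S)$ be the activation probability of the root of $D$. With probability $1-O(n^{-2})$, every $S\subseteq V$ satisfies
$$(1-\varepsilon)\,ap(v,S\cap X_\theta)\le ap_D(S)\le(1+\varepsilon)\,ap(v,S).$$
In particular, $ap_D(S)$ is at least $1-\varepsilon$ times the influence of $S$ on $v$ in any feasible DAG. The expected number of walk steps is $N\sum_u\mathit{Inf}_G(u,v)$.

**Proof.** By the Chernoff bound, with probability $1-O(n^{-2})$ the set of retained nodes contains $X_\theta$ and is contained in $X_{\theta/4}$. Apply Theorem 1 with $U=X_{\theta/4}$ to the retained part of $S$.

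Deleting edges cannot increase influence. A feasible DAG therefore has all its nodes in $X_\theta$, and the influence of $S$ in it is at most $ap(v,S\cap X_\theta)$. Finally, the expected number of nodes on a reverse path from $v$ is $\sum_u\mathit{Inf}_G(u,v)$. □

One DAG can also serve the whole network, with no threshold.

*Theorem 4:* For every integer $1\le c\le\lceil\log_2n\rceil$, there is a path DAG with $O(\varepsilon^{-4}n^{1+1/c}\log^4n)$ nodes and edges whose coverage $\tau$ satisfies
$$(1-\varepsilon)\,\sigma_L(S)\le\tau(S)\le(1+\varepsilon)\,c\,\sigma_L(S)\qquad\text{for all }S\subseteq V.$$
It can be found, with probability $1-O(n^{-2})$, in time polynomial in the input length and $1/\varepsilon$.

**Proof.** Take $\rho$ uniform. Compute $g$ as in Theorem 2, and raise values below $1/n$ to $1/n$. Put $\theta_j=n^{(j-1)/c-1}$. Partition $V$ into $V_1,\dots,V_c$ so that $\theta_j\le g(x)\le n^{1/c}\theta_j$ on $V_j$.

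For each $j$, draw $N(\theta_j,\varepsilon)$ paths of weight $n/N(\theta_j,\varepsilon)$. Keep only their nodes in $V_j$, and discard empty paths. By Theorem 1, $\tau(S)$ is within $1\pm\varepsilon$ of $\sum_j\sigma_L(S\cap V_j)$. This sum lies between $\sigma_L(S)$ and $c\,\sigma_L(S)$.

A node $x\in V_j$ has at most $(1+\varepsilon)N(\theta_j,\varepsilon)F(x)$ copies, which is $O(\varepsilon^{-4}n^{1/c}\log^4n)$. □

### B. Hardness of MAX-LDAG

We now return to subgraphs. Let $\pi$ be an ordering of a set $X$ that starts with $v$. A step of the reverse walk within $X$ is *forward* if it goes to a later node, and *backward* otherwise. The *$\pi$-walk* is the reverse walk, killed when it steps backward or leaves $X$.

The edges corresponding to forward steps form a DAG $D_\pi$. The probability $p_\pi(u)$ that the $\pi$-walk from $v$ visits $u$ equals $\mathit{Inf}_{D_\pi}(u,v)$. Every feasible DAG is contained in some $D_\pi$ on the same nodes.

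Given a prefix of $\pi$, the influence of the next node is the probability that the walk leaves the prefix by stepping to that node. These events are disjoint for different candidates. For $\theta>1/2$ the next node is therefore forced, and the greedy construction of [1] is optimal. Below $1/2$ the situation is very different.

*Theorem 5:* For every fixed rational $\theta\in(0,1/2)$ and every fixed $\delta$, MAX-LDAG is NP-hard to approximate within $n^{1-\delta}$.

**Proof.** We reduce from Partition [16]. Given positive integers $c_1,\dots,c_m$ with sum $2C$, it asks whether some of them sum to $C$. Put
$$\lambda=\theta+\tfrac12,\qquad t=\frac{1-2\theta}{40C^2},\qquad\Pi=\prod_i(1-tc_i),\qquad\alpha=\frac{\theta}{\lambda\Pi(1+tC)}.$$
Then $\lambda\Pi\ge2\theta$ and $\lambda(1+tC)\le1$. Hence $\alpha\le1/2$ and $\alpha\Pi\ge\theta$.

We specify the network by its reverse steps.

- From $v$, step to each of $a_1$ and $b_1$ with probability $\alpha$.
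- For $i\le m$, cross from $a_i$ to $b_i$, or from $b_i$ to $a_i$, with probability $tc_i$.
- Advance from $a_i$ to $a_{i+1}$, or from $b_i$ to $b_{i+1}$, with probability $1-tc_i$. For $i=m$, multiply this probability by $\lambda$.
- From each of $a_{m+1}$ and $b_{m+1}$, step with probability $1/2$ to the start of a tail of $M$ nodes joined by steps of probability $1$.

A maximal acyclic subgraph keeps one crossing for each $i$. Let $I$ be the set of indices at which it keeps the step from $b_i$ to $a_i$. Grouping paths by their number of crossings gives
$$p(a_{m+1})=\frac\theta{1+tC}\Big(1+t\sum_{i\in I}c_i+\xi\Big),\qquad0\le\xi\le(2Ct)^2<t.$$
So $p(a_{m+1})<2\theta$, and $p(a_{m+1})\ge\theta$ exactly when $\sum_{i\in I}c_i\ge C$. The same holds for $b_{m+1}$ with the complement of $I$. All earlier nodes have influence at least $\alpha\Pi\ge\theta$.

If a partition exists, the corresponding DAG is feasible and has value at least $\theta M$. Otherwise, a feasible DAG contains at most one of $a_{m+1}$ and $b_{m+1}$. It then contains no tail node, so its value is at most $2m+3$. Taking $M\ge(2(2m+3)/\theta)^{1/\delta}$, of polynomial size, makes the ratio exceed $n^{1-\delta}$. □

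This reduction exploits the exact threshold. For small $\theta$, relaxing the threshold does not help.

*Theorem 6:* Fix $\delta$. Suppose that a polynomial-time algorithm, on all instances with $\theta\ge n^{-\delta}$, returns an acyclic subgraph, not necessarily feasible, of value at least $\mathrm{OPT}/n^{1-\delta}$. Then minimum directed feedback arc set has a polynomial-time $16/\delta$-approximation.

**Proof.** Let $K$ be a simple digraph with $h\ge2$ nodes and minimum feedback arc set size $k\ge1$. We try all $k\le h^2/2$.

A *stage* consists of an entry node and a copy of $K$. The entry steps to each node of the copy with probability $1/h$. Each arc of $K$ is a step of probability $1/(2h)$. All remaining probability goes to the next entry.

Order a stage with its entry first and with $b$ backward arcs. A walk that enters the stage visits each node of the copy with probability between $1/h$ and $2/h$. It is therefore killed in the stage with probability between $b/(2h^2)$ and $b/h^2$.

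Put $\mu=\lceil(100/\delta)\log_2h\rceil$, $M=2^\mu$, $L=\lceil\delta h^2\mu/(8k)\rceil$ and $\theta=2^{-\lceil\delta\mu/2\rceil}$. Starting at $v$, concatenate $L$ stages and a tail of $M$ nodes. The stages have at most $h^9$ nodes in total. Thus $n\le2M$, and also $\theta\ge n^{-\delta}$.

With optimal orderings in all stages, the walk reaches the tail with probability at least
$$(1-k/h^2)^L\ge4^{-kL/h^2}\ge M^{-\delta/4}/2\ge h\theta.$$
This DAG is feasible and has value at least $M^{1-\delta/4}/2$. The algorithm therefore returns value at least $M^{3\delta/4}/4>h^9+1$. In its DAG, the walk must reach the tail with probability more than $1/M$.

Extend that DAG to an ordering of each stage, and let $b$ be the smallest number of backward arcs in a stage. Then $(1-b/(2h^2))^L>1/M$, so $b<2h^2\mu/L\le16k/\delta$. □

A constant-factor approximation for feedback arc set is NP-hard under the Unique Games Conjecture [17]. A recent preprint [18] states unconditional NP-hardness for directed feedback vertex set, which transfers to arcs by splitting vertices.

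### C. An approximation scheme for MAX-LDAG

The LDAG algorithm uses a constant threshold. In that regime, an arbitrarily small relaxation removes the hardness.

*Theorem 7:* There is a deterministic algorithm, running in time $(n/(\varepsilon\theta))^{O(1/(\varepsilon\theta^4))}$ times a polynomial in the input length, that lists acyclic subgraphs with the following property. For every feasible $D^*$, some listed $D$ has the same nodes and satisfies
$$\mathit{Inf}_D(u,v)\ge(1-\varepsilon)\,\mathit{Inf}_{D^*}(u,v)\qquad\text{for all nodes }u\text{ of }D^*.$$
Hence the best listed DAG with threshold $(1-\varepsilon)\theta$ has value at least $(1-\varepsilon)\mathrm{OPT}$.

We first show that a few nodes determine a small family containing all suffixes of a feasible ordering. We then optimize over this family by dynamic programming.

Assume $D^*=D_{\pi^*}$, where $\pi^*$ orders $X$. Let $P_X$ be the restriction of $P$ to $X$. For an ordering $\pi$ of $X$, write $P_X=P_\pi+B_\pi$ for its forward and backward parts. Put $\Phi_\pi=(I-P_\pi)^{-1}$. Thus $\Phi_\pi(u,y)$ is the probability that the $\pi$-walk from $u$ visits $y$.

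Stars refer to $\pi^*$, and measures on $X$ are row vectors. The measure $\nu^*=p^*B^*$ records where the fatal backward step lands, so its mass is at most $1$. Set $\eta=\varepsilon\theta^2/120$ and $t=\lceil3/(\theta\eta)\rceil$.

*Lemma 5:* There is a set $T\subseteq X$ with $v\in T$ and $|T|\le t$ such that:

(a) from every node of $X$, the $\pi^*$-walk reaches $T$ with probability at least $1-\eta$;

(b) the $\pi^*$-walk started from $\nu^*$ and stopped at $T$ visits each $x\in X\setminus T$ with probability at most $\eta$.

**Proof.** Scan $X$ backward. Add $u$ to $T$ if the $\pi^*$-walk from $u$ misses the current $T$ with probability more than $\eta$. Each added node is the last added node visited from $v$ with probability more than $\theta\eta$. So at most $1/(\theta\eta)$ nodes are added, and (a) holds.

Add $v$. Then scan forward, adding each node that violates (b) for the current $T$. The walk from $\nu^*$ stops at each such node with probability more than $\eta$, and later additions do not change this. So at most $1/\eta$ further nodes are added. □

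Call a pair $(u,y)$ in $X\setminus T$ *linked* if $u$ precedes $y$, no node of $T$ lies between them, and $\Phi^*(u,y)>\theta/4$.

*Lemma 6:* A subset of $X\setminus T$ with no linked pair has at most $2t/\theta$ nodes.

**Proof.** The nodes of $T$ cut $\pi^*$ into at most $t$ gaps. Let $A$ be the part of the subset in one gap, and assume that it is nonempty. Let $Y$ count the nodes of $A$ visited by the $\pi^*$-walk from $v$. Then $\mathbb EY\ge\theta|A|$, and
$$(\mathbb EY)^2-\mathbb EY\le\mathbb E[Y(Y-1)]\le2\cdot\tfrac\theta4|A|\,\mathbb EY.$$
Hence $\theta|A|-1\le\theta|A|/2$, that is, $|A|\le2/\theta$. □

Let $q(u,y)$ be the probability that the reverse walk in $G$ from $u$, stopped at $T$, visits $y$. It can be computed by linear algebra. Define
$$\langle A\rangle=A\cup\{y:q(u,y)>\theta/4\text{ for some }u\in A\setminus T\},$$
and let $\mathcal F_T=\{\langle A\rangle:A\subseteq V,\ |A|\le3t/\theta\}$. Given $T$, this family does not depend on $\pi^*$.

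*Lemma 7:* Every suffix $Z$ of $\pi^*$ belongs to $\mathcal F_T$. There is also a set $R\subseteq X\setminus T$ with $|R|\le4t/\theta$ such that every $y\in X\setminus(T\cup R)$ has linked pairs $(r,y)$ and $(y,r')$ with $r,r'\in R$.

**Proof.** Scan $Z\setminus T$ forward, and pick a node unless it is linked from one already picked. Let $A$ consist of the picked nodes and $Z\cap T$. Lemma 6 gives $|A|\le3t/\theta$.

A linked pair has $q(u,y)>\theta/4$, so $Z\subseteq\langle A\rangle$. Conversely, by Lemma 5(a), the stopped walk from $u\in Z$ stays in $Z$ with probability at least $1-\eta$. Since $\eta<\theta/4$, we get $\langle A\rangle\subseteq Z$.

For $R$, perform this scan on $X\setminus T$ once forward and once backward, and take the union. □

The *$X$-walk* is the reverse walk, killed on leaving $X$ and stopped at $T$. Let $H(y,x)$ be its expected number of visits to $x$ from $y$. Thus $H=(I-Q)^{-1}$, where $Q$ is $P_X$ with the rows of $T$ set to zero.

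By Lemma 5(a), the $X$-walk returns to its starting node with probability at most $\eta$. So $H(y,x)$ is at most twice the probability of visiting $x$. The $X$-walk also differs from the stopped $\pi^*$-walk with probability at most $\eta$. Together with Lemma 5(b), this gives
$$(\nu^*H)(x)\le4\eta\qquad(x\in X\setminus T).\tag{IV.1}$$

Let $e_v$ be the unit mass at $v$. The equation $p^*=e_v+p^*P_X-\nu^*$ implies, for $x\in X\setminus T$,
$$p^*(x)=\sum_{a\in T}p^*(a)\,(P_XH)(a,x)-(\nu^*H)(x).$$
For $a\in T$, let $\hat p(a)$ be $p^*(a)$ rounded up to a multiple of $\eta/t$. For $x\in X\setminus T$, define
$$\hat p(x)=\sum_{a\in T}\hat p(a)\,(P_XH)(a,x).\tag{IV.2}$$
Since $H\le2$, (IV.1) shows that
$$p^*\le\hat p\le p^*+6\eta\le(1+6\eta/\theta)\,p^*.\tag{IV.3}$$

For an ordering $\pi$, put $\hat\nu_\pi=\hat pB_\pi$ and
$$\beta_\pi(y)=\sum_{u\in X\setminus T}H(y,u)\sum_zB_\pi(u,z).$$
This is the expected number of steps of the $X$-walk from $y$ that are backward in $\pi$. Lemma 5(a) and the Markov property give $\beta^*(y)\le\eta+\eta^2+\dots\le2\eta$.

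The *signature* of $\pi$ consists of the numbers $(\hat\nu_\pi H)(x)$ for $x\in T\cup R$ and $\beta_\pi(r)$ for $r\in R$. Each coordinate is a sum of one term for each $u\in X$. That term depends only on $u$ and the set of nodes after $u$. The *rounded signature* is obtained by rounding every term down to a multiple of $\eta/(nt)$.

**Algorithm 2** LIST-LDAG$(G,v,\theta,\varepsilon)$

1. Enumerate $T\ni v$ with $|T|\le t$, then $X\in\mathcal F_T$ containing $T$, and then $R\subseteq X\setminus T$ with $|R|\le4t/\theta$.
2. Skip the choice unless $H=(I-Q)^{-1}$ exists and has entries in $[0,2]$.
3. Enumerate multiples $\hat p(a)\in[0,2]$ of $\eta/t$ for $a\in T$, and extend $\hat p$ by (IV.2).
4. Starting from $Z=X$, remove $v$ and then the other nodes one at a time, keeping $Z\in\mathcal F_T$. Store one partial ordering for each reachable pair of a set $Z$ and a partial rounded signature.
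5. List $D_\pi$ for every stored ordering with $Z=\emptyset$.

**Proof of Theorem 7.** A signature has $O(t/\theta)$ coordinates, and each takes polynomially many rounded values in $n/(\varepsilon\theta)$. Also $|\mathcal F_T|\le n^{O(t/\theta)}$. Since $t/\theta=O(1/(\varepsilon\theta^4))$, the running time follows.

Consider the correct choices of $T$, $X$, $R$ and $\hat p$. By Lemma 7, every state along $\pi^*$ is reachable. So some listed $\pi$ has the same rounded signature as $\pi^*$. Their signatures then differ by at most $\eta/t$ in each coordinate.

Fix $x\in X$. The identity $\Phi^*-\Phi_\pi=\Phi^*(B_\pi-B^*)\Phi_\pi$ and (IV.3) give
$$p^*(x)-p_\pi(x)\le\big((\hat\nu_\pi-\hat\nu^*)\Phi_\pi\big)(x)+6\eta/\theta.\tag{IV.4}$$
Put $\psi(y)=\sum_{a\in T}H(y,a)\Phi_\pi(a,x)$. Splitting the $\pi$-walk at its first visit to $T$ shows that
$$\psi(y)-\beta_\pi(y)\le\Phi_\pi(y,x)\le\psi(y)+\mathbf 1[x\notin T]\,H(y,x).$$
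The first term on the right of (IV.4) is therefore at most
$$(\hat\nu_\pi-\hat\nu^*)\psi+\mathbf 1[x\notin T]\,(\hat\nu_\pi H)(x)+\hat\nu^*\beta_\pi.$$
We bound these three terms in turn.

The coordinates indexed by $T$ differ by at most $\eta/t$, and $\Phi_\pi\le1$. So the first term is at most $\eta$.

For the second, let $x\notin T$. Choose $r'\in R$ with $r'=x$ or $(x,r')$ linked. The strong Markov property gives $H(y,r')\ge(\theta/8)H(y,x)$ for all $y$. By (IV.1) and (IV.3), $(\hat\nu^*H)(r')\le8\eta$. Hence $(\hat\nu_\pi H)(r')\le9\eta$, and the second term is at most $72\eta/\theta$.

For the third, $\beta_\pi$ vanishes on $T$. For $y\notin T$, choose $r\in R$ with $r=y$ or $(r,y)$ linked. The $X$-walk from $r$ visits $y$ with probability at least $\theta/4$. Hence $\beta_\pi(y)\le(4/\theta)\beta_\pi(r)\le12\eta/\theta$. The mass of $\hat\nu^*$ is at most $2$, so the third term is at most $24\eta/\theta$.

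Altogether,
$$p^*(x)-p_\pi(x)\le103\eta/\theta\le\varepsilon\theta\le\varepsilon p^*(x).\qquad\square$$

## V. Future work

Several questions remain. First, we have not obtained a single DAG of nearly linear size with error $1\pm\varepsilon$ on all seed sets. Theorem 2 gives that accuracy with nearly the fewest paths, but the paths may be long. Theorem 4 gives nearly linear size only with a logarithmic approximation factor. Second, the dependence on $\varepsilon$ and the logarithmic factors in Theorem 1 can probably be improved. Third, the exponent in Theorem 7 is far too large for the thresholds used in practice, and we do not know whether it can be made independent of $\theta$ and $\varepsilon$. Finally, we have not classified exact MAX-LDAG at $\theta=1/2$.
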